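# Best-case convergence rates of optimistic planning for hybrid-input systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast optimistic planning can be on the easiest discounted control problems with one continuous and one discrete input. Rewards lie in $[0,1]$, the model is Lipschitz, and $\gamma L_f<1$. The known analysis of the OPHIS algorithm offers a stretched-exponential rate when the branching factor equals one. We prove that this case never occurs: on every problem, the gap certified by OPHIS after $n$ model calls is at least a negative power of $n$. We determine the best exponent when $\log M/\log\gamma$ is irrational, where $M$ is the split factor.

We then trace the obstruction to the Lipschitz bound on the returns of whole trajectories. Suppose the Lipschitz constant of the reward is overestimated by a factor $1/\sigma>1$ and rewards are bounded away from 1. Then every $\varepsilon$-certificate built from this bound needs $\varepsilon^{-a+o(1)}$ trajectories, with $a=\log\frac{1+\sigma}{2\sigma}/\log\frac1\gamma$, and some problem attains this exponent. Bounding each stage separately avoids the obstruction: on problems with a sharp optimum, $O(\log^4(1/\varepsilon))$ calls certify accuracy $\varepsilon$.

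*Key words:* Optimal control; planning; hybrid-input systems; certificates; lower bounds

## 1 Introduction

We study planning for nonlinear systems driven by a scalar continuous action and a discrete mode. Lal, Morărescu, Daafouz and Buşoniu [7] introduced two tree searches for these systems, OPHIS and SOPHIS, which combine the discrete-input planner OPD [6] with the continuous-input planners of [4]. Their rates depend on a branching factor $m$. For $m>1$ the error bounds have the form $\exp(-C\sqrt{\log n})$. For $m=1$ they improve to $\exp(-Cn^{1/4})$ for OPHIS and $\exp(-Cn^{1/6})$ for SOPHIS. This raises a question: how easy can a hybrid-input problem actually be?

We show that the near-optimal tree of **every problem has at least $(3\sqrt3/2-o(1))^D$ nodes at horizon $D$**. So $m=1$ is impossible. Since $3\sqrt3/2>2$, the certified gap of OPHIS on its easiest problem decays more slowly than that of two-action OPD on its hardest one. The reason is that the diameter of a set adds up $D$ comparable uncertainties, whereas a wrong interval at one step costs only one of them. Exponentially many combinations of small mistakes therefore escape pruning.

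A different partition or sampling rule can improve the exponent, but in general cannot remove it. We compute the best exponent over all certificates that use the same Lipschitz bound, provided the reward constant is strictly overestimated and rewards are bounded away from 1. Finally, we show that keeping one bound per stage certifies the rate $\exp(-Cn^{1/4})$ on problems with a sharp optimum.

The closest known phenomenon is the cluster problem of branch and bound, where many boxes survive near an optimizer [5], [11]. The instance-dependent cost of certified Lipschitz optimization is studied in [1], [13]. Those works fix the dimension and allow constants that depend on it. Here the effective dimension grows like $\log(1/\varepsilon)$, so a factor exponential in the dimension changes the rate, and we need its exact base. To our knowledge, such bases have not been determined for planning.

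Our certificate bounds use the duality and random covering arguments of rate-distortion theory [2], with a reference measure familiar from the magnitude of intervals [9]. The stagewise planner applies Piyavskii's rule [10] to a sum of envelopes. Per-stage optimistic bounds appear in [3], and Lipschitz envelopes for control in [12].

Section 2 states the problem and Section 3 recalls OPHIS and SOPHIS. Section 4 defines certificates and the stagewise planner. Section 5 gives the results, Section 6 evaluates the exponents, and Section 7 concludes. Proofs are in the supplementary material.

## 2 Problem statement

The system is $x_{k+1}=f(x_k,u_k)$, with a fixed $x_0$, actions $u_k=(c_k,d_k)\in U=[0,1]\times\{0,\dots,p\}$, and rewards $r_{k+1}=\rho(x_k,u_k)$. For $\gamma\in(0,1)$ and an action sequence $\mathbf u$, let
$$v_D(\mathbf u)=\sum_{k<D}\gamma^kr_{k+1},\qquad v=v_\infty,\qquad v^*=\sup_{\mathbf u}v(\mathbf u).$$
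The budget $n$ counts calls to the model $(f,\rho)$. The assumptions are those of [7].

**Assumption 1.** *All rewards belong to $[0,1]$.*

**Assumption 2.** *The planner is given $L_f,L_\rho>0$ with $\gamma L_f<1$. For each mode, $f$ is $L_f$-Lipschitz and $\rho$ is $L_\rho$-Lipschitz with respect to $\|x-x'\|+|c-c'|$.*

Then $v$ is continuous on the compact space $U^\infty$, so an optimal sequence $\mathbf u^*$ exists.

**Definition 3.** For $\sigma\in(0,1]$, a *$\sigma$-problem* satisfies Assumptions 1 and 2, and its reward is in fact $\sigma L_\rho$-Lipschitz. Every problem is a 1-problem.

Define
$$\omega_{k,D}=L_\rho\gamma^k\frac{1-(\gamma L_f)^{D-k}}{1-\gamma L_f},\qquad \omega_k=\frac{L_\rho\gamma^k}{1-\gamma L_f},\qquad \|\mathbf u-\mathbf u'\|_D=\sum_{k<D}\omega_{k,D}|c_k-c_k'|.$$

**Lemma 4** ([7], proof of Lemma 3). *In a $\sigma$-problem, if $\mathbf u,\mathbf u'$ have the same first $D$ modes, then for $k<D$,*
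$$|r_{k+1}-r'_{k+1}|\le\sigma L_\rho\sum_{j\le k}L_f^{k-j}|c_j-c_j'|,\qquad |v_D(\mathbf u)-v_D(\mathbf u')|\le\sigma\|\mathbf u-\mathbf u'\|_D.$$

Our extremal examples are the $\sigma$-problems $P_\sigma(c^\circ)$, for $c^\circ\in\{0,\frac12\}$. They have state $x\ge0$, $x_0=0$, and
$$f=L_f(x+|c-c^\circ|),\qquad \rho=\tfrac14+\tfrac12\mathbf 1_{\{d=0\}}\,e^{-2\sigma L_\rho(x+|c-c^\circ|)}.$$
The optimal action is always $(c^\circ,0)$.

Logarithms are natural. Constants in $O(\cdot)$, $o(\cdot)$ and $\asymp$ depend only on $\gamma,L_f,L_\rho,M,p,\sigma$ and on constants named in the relevant statement. For an accuracy $\varepsilon\to0$, let $K$ be the least integer with $\gamma^K/(1-\gamma)\le\varepsilon/4$.

## 3 Previous hybrid-input algorithms

Both algorithms of [7] refine a tree of sets of sequences. A set $i$ with *horizon* $D$ fixes the first $D$ modes and confines each $c_k$, $k<D$, to an interval of length $a_k$. Its sample value $v(i)$ is the return $v_D$ at the interval centers. Put
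$$\lambda_k=\omega_{k,D}a_k,\qquad \Lambda=\sum_{k<D}\lambda_k,\qquad \delta=\Lambda+\frac{\gamma^D}{1-\gamma},\qquad B(i)=v(i)+\delta.$$
By Lemma 4,
$$v(\mathbf u)\le B(i)-\Lambda/2\quad\text{for every }\mathbf u\text{ in set }i.\tag{1}$$

If $\max_k\lambda_k>\gamma^D/(1-\gamma)$, expanding the set cuts a maximizing interval into $M$ equal parts, with $M\ge3$ odd. Otherwise it fixes mode $d_D$ in all possible ways. Ties are broken by a fixed rule, so all sets at depth $H$ share $D$, $(a_k)$ and $\delta=\delta_H$. The cap on the split step in [7] is inactive, because the earliest unsplit step has the largest $\lambda_k$ among unsplit steps. An expansion costs between 1 and $O(D+1)$ calls.

OPHIS always expands a leaf with the largest $B$, and returns a set $i^*$ with the largest sample value. Let $B^*$ be the least $B$ among expanded sets. The *certified gap* is $g_n=B^*-v(i^*)$. The proof of [7, Lemma 10] gives
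$$v^*-v(i^*)\le g_n\le\delta_{\min},$$
where $\delta_{\min}$ is the least diameter of an expanded set. SOPHIS instead sweeps through the depths below $H_{\max}$, expanding at each depth a leaf with the largest sample value.

The near-optimal sets at depth $H$ form $\mathcal T_H^*=\{i:B(i)\ge v^*\}$. The branching factor is the least $m$ with $|\mathcal T_H^*|=O(m^H)$. Thus $m=1$ means that $|\mathcal T_H^*|$ is bounded.

## 4 Certificates and a stagewise algorithm

### 4.1 Trajectory certificates

A *sample* is a finite sequence $\mathbf z$, of any length $D\ge0$, together with its return. For every $\mathbf u$ with the same first $D$ modes, it provides the bound
$$v(\mathbf u)\le\bar v_{\mathbf z}(\mathbf u):=v_D(\mathbf z)+\|\mathbf u-\mathbf z\|_D+\frac{\gamma^D}{1-\gamma}.\tag{2}$$

**Definition 5.** A finite collection of samples is an *$\varepsilon$-certificate* if every $\mathbf u$ has a bound (2) from the collection that exceeds the best sampled return by at most $\varepsilon$. The least size of such a collection is $N(\varepsilon)$.

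Prefixes count as separate samples, since each model call extends a stored prefix by one step. When $g_n\le\varepsilon$, the samples of OPHIS form an $\varepsilon$-certificate. The definition allows any other placement of samples, adaptive or random.

### 4.2 Stagewise planning

For $\mathbf u,\mathbf u'\in U^K$ and $k<K$, let
$$e_k(\mathbf u,\mathbf u')=\min\Big\{1,\;L_\rho\sum_{j\le k}L_f^{k-j}|c_j-c'_j|\Big\}$$
if their modes agree through step $k$, and let $e_k=1$ otherwise. This pseudometric bounds the difference of the rewards $r_{k+1}$. The following algorithm lets each stage use a different sample.

**Algorithm 1** (stagewise planning)

1. Simulate an arbitrary sequence in $U^K$ and place it in $\mathcal S$.
2. Find $\mathbf u\in U^K$ maximizing
$$\bar B(\mathbf u)=\sum_{k<K}\gamma^k\min_{\mathbf z\in\mathcal S}\big[r_{k+1}(\mathbf z)+e_k(\mathbf u,\mathbf z)\big]+\frac{\gamma^K}{1-\gamma}.$$
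3. Simulate $\mathbf u$. If $\bar B(\mathbf u)-v_K(\mathbf u)\le\varepsilon$, return $\mathbf u$. Otherwise add it to $\mathcal S$ and go to step 2.

At termination $v^*\in[v_K(\mathbf u),\bar B(\mathbf u)]$. We count model calls only, and make no claim about the cost of the maximization in step 2.

## 5 Analysis

We first describe the sets at a given depth, then count the near-optimal ones and derive the best rate of OPHIS. The last two subsections treat general certificates and Algorithm 1.

### 5.1 Splitting behavior

Let $\bar\tau=\log M/\log(1/\gamma)$.

**Lemma 6.** *At any depth $H\ge1$, we have $\lambda_k\asymp\gamma^ka_k\asymp\gamma^D$ for all $k<D$. Hence $\delta_H\asymp\Lambda\asymp D\gamma^D$ and $H=D^2/(2\bar\tau)+O(D)$. If $\bar\tau$ is irrational, there are $t_H\asymp\gamma^D$ such that the empirical law of $(\lambda_k/t_H)_{k<D}$ converges to that of $M^{-Y}$, with $Y$ uniform on $[0,1]$.*

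### 5.2 Smallest near-optimal tree

Define
$$\phi(b)=\frac b\sigma-\log\Big(2\sinh\frac b2\Big),\qquad
\eta=\begin{cases}\displaystyle\min_{\beta>0}\int_0^1\phi(\beta M^{-y})\,dy,&\bar\tau\text{ irrational},\\[2mm] \displaystyle\min_{b>0}\phi(b),&\bar\tau\text{ rational}.\end{cases}$$
For $\sigma=1$, the minimum of $\phi$ is $\log(3\sqrt3/2)$, attained at $b=\log3$. So $\eta\ge\log(3\sqrt3/2)$ in all cases.

**Theorem 7.** *a) For every $\sigma$-problem, $|\mathcal T_H^*|\ge e^{(\eta-o(1))D}$. In particular, no problem has $m=1$.*

*b) If $\bar\tau$ is irrational, then $|\mathcal T_H^*|=e^{(\eta+o(1))D}$ on $P_\sigma(0)$.*

The hypothesis of Theorems 11(b) and 13(b) in [7] is therefore never met. In part b), the tree grows like $e^{\Theta(\sqrt H)}$, so every $m>1$ is admissible and there is no least one. The count in part a) uses only the optimal mode sequence, so it also excludes a bounded near-optimal tree under the dwell-time constraints of [8].

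### 5.3 Best-case rate of OPHIS

**Theorem 8.** *Let $\alpha=\log(1/\gamma)/\eta$.*

*a) On every $\sigma$-problem, OPHIS has $g_n\ge n^{-\alpha-o(1)}$. If all rewards are at least some $\underline r>0$, then also $v^*-v(i^*)\ge n^{-\alpha-o(1)}$.*

*b) If $\bar\tau$ is irrational, then on $P_\sigma(0)$ both quantities equal $n^{-\alpha+o(1)}$.*

As in [7], the error $v^*-v(i^*)$ includes the unsimulated tail. It is not the loss of the first action alone. For this error, SOPHIS can be far better than OPHIS, even on the problem where OPHIS is fastest.

**Proposition 9.** *On $P_\sigma(0)$, SOPHIS with budget $n$ and fixed $H_{\max}=\lceil n^{1/3}\rceil$ has $v^*-v(i^*)=O\big(n^{1/6}\gamma^{\sqrt{2\bar\tau}\,n^{1/6}}\big)$.*

### 5.4 Smallest trajectory certificates

Let $Q_1=(1+\sigma)/(2\sigma)$ and $Q_2=1/\sigma$.

**Theorem 10.** *Let $\sigma<1$.*

*a) For every $\sigma$-problem whose rewards are at most some $\bar r<1$,*
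$$N(\varepsilon)\ge\varepsilon^{-\log Q_1/\log(1/\gamma)+o(1)}.$$
*If also an optimal sequence has all $c_k^*\in[b,1-b]$ for some $b>0$, then $Q_1$ can be replaced by $Q_2$.*

*b) These bounds hold with equality on $P_\sigma(0)$ and $P_\sigma(\frac12)$, respectively.*

So any overestimate of $L_\rho$ forces a polynomial cost, however the samples are chosen. For $\sigma<1$, SOPHIS finds the accurate solution of Proposition 9 long before (2) can confirm it. Some condition like $\bar r<1$ is necessary: if all optimal rewards equal 1, the empty sample already gives the exact upper bound. Part b) asserts that small certificates exist, and does not provide a general planner that finds them.

### 5.5 Convergence rate of stagewise planning

Write $e_k(\mathbf u,\mathcal N)$ for the distance from $\mathbf u$ to a set $\mathcal N$.

**Lemma 11.** *Suppose finite sets $\mathcal N_k\subset U^K$ satisfy, for every $\mathbf u\in U^K$,*
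$$\sum_{k<K}\gamma^ke_k(\mathbf u,\mathcal N_k)\le\tfrac1{16}\max\{\varepsilon,\,v^*-v_K(\mathbf u)\}.\tag{3}$$
*Then Algorithm 1 stops after $O(K\sum_k|\mathcal N_k|)$ iterations.*

**Assumption 12** (sharp optimum). *There are $\kappa>0$ and $\mathbf u^*$ such that every $\mathbf u$ satisfies*
$$v^*-v(\mathbf u)\ge\kappa\Big(\sum_{k<D}\gamma^k|c_k-c_k^*|+\gamma^D\Big),$$
*where $D\le\infty$ is the first step with $d_D\ne d_D^*$.*

**Theorem 13.** *Under Assumptions 1, 2 and 12, Algorithm 1 certifies accuracy $\varepsilon$ with $O(\log^4(1/\varepsilon))$ model calls, without knowing $\kappa$.*

Both problems $P_\sigma(c^\circ)$ satisfy Assumption 12. Their polynomial cost in Theorem 10 is thus caused by adding up the stages before bounding them.

## 6 Numerical values of the exponents

Take $M=3$ and $\gamma=0.8$, as in the robot-arm example of [7]. Then $\bar\tau$ is irrational. Each entry below is the largest $a$ for which a certified gap $n^{-a+o(1)}$ is possible on a $\sigma$-problem. The last two columns use the hypotheses of Theorem 10. The entries are evaluations of our formulas, not simulations.

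| $\sigma$ | OPHIS | Any trajectory certificate | Same, interior optimum |
|---|---|---|---|
| 1 | 0.22 | not covered | not covered |
| 0.9 | 0.20 | 4.1 | 2.1 |
| 0.5 | 0.13 | 0.55 | 0.32 |
| 0.1 | 0.067 | 0.13 | 0.097 |

## 7 Conclusions

The certified gap of OPHIS decays at best polynomially. Under the conditions of Theorem 10, so does every gap derived from the trajectory-level Lipschitz bound. Stagewise bounds certify a stretched-exponential rate on sharp problems. It remains to find the exact OPHIS exponent for rational $\bar\tau$, and an efficient implementation of the stagewise maximization.

# Supplementary material

## Auxiliary results

For vectors, $|\cdot|$ denotes the $\ell_1$ norm.

**Lemma 14.** *Let $b_0,\dots,b_{A-1}$ lie in a fixed compact subset of $(0,\infty)$. Put*
$$\Phi=\min_{\beta>0}\sum_k\phi(\beta b_k),\qquad T(j)=\sum_kb_k\Big(j_k+\frac12-\frac1\sigma\Big),\quad j\in\mathbb N_0^A.$$
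*If $z=o(A)$, then $\log\#\{j:T(j)\le z\}=\Phi+o(A)$.*

*Proof.* The function $\phi$ has positive second derivative and diverges at $0$ and $\infty$. So the minimizer $\beta_*$ stays in a fixed compact subset of $(0,\infty)$. Summing geometric series shows that
$$\pi_\beta(j)=\exp\Big(-\beta T(j)-\sum_k\phi(\beta b_k)\Big)$$
is a product probability distribution. Taking $\beta=\beta_*$ bounds the count by $e^{\Phi+\beta_*z}$.

Now take $\beta=\beta_*+\zeta$ for a fixed $\zeta\in(0,1)$. Under $\pi_\beta$, the variance of $T$ is $O(A)$, and its mean satisfies $-\mathbb ET=\sum_kb_k\phi'(\beta b_k)\asymp\zeta A$. For large $A$, Chebyshev's inequality gives probability at least $1/2$ to the event $-O(\zeta A)\le T\le z$. Each point of this event has probability at most $e^{-\Phi+O(\zeta A)}$. Letting $\zeta\to0$ gives the lower bound. □

On $P_\sigma(c^\circ)$, let $\ell_k=\frac34-r_{k+1}\in[0,\frac12]$ and $\Delta_D=\sum_{k<D}\gamma^k\ell_k$, so that $v^*-v=\Delta_\infty$. Let $\mathbf u^A$ be $\mathbf u$ with its first $A$ continuous actions replaced by $c^\circ$, and put $|\mathbf u|_A=\sum_{k<A}\omega_k|c_k-c^\circ|$. Lemma 4 gives
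$$\Delta_D(\mathbf u)\le\Delta_D(\mathbf u^A)+\sigma|\mathbf u|_A.\tag{4}$$

**Lemma 15.** *Let $D\ge A+G$ and suppose $\zeta:=\gamma^{-(A+G)}\Delta_D(\mathbf u)<\frac12$. Then the first $A+G$ modes of $\mathbf u$ are 0, and*
$$\Delta_D(\mathbf u)\ge\Delta_D(\mathbf u^A)+(1-2\zeta)\big(1-(\gamma L_f)^G\big)\sigma|\mathbf u|_A.$$

*Proof.* For $k<A+G$ we have $\ell_k\le\zeta<\frac12$, which forces $d_k=0$. In mode 0, $\ell_k=\psi(s_k)$, where
$$\psi(s)=\tfrac12(1-e^{-2s}),\qquad s_k=\sigma L_\rho\sum_{j\le k}L_f^{k-j}|c_j-c^\circ|.$$
The function $\psi$ is concave and increasing, with $\psi'=1-2\psi$. Passing to $\mathbf u^A$ therefore reduces each of these losses by at least $1-2\zeta$ times the reduction in $s_k$, and increases no later loss. The discounted reductions in $s_k$ sum to $\sigma\sum_{j<A}\omega_{j,A+G}|c_j-c^\circ|$, which proves the claim. □

**Lemma 16.** *Let $\sigma<1$, and let $(I,Q)$ be $([0,\infty),Q_1)$ or $(\mathbb R,Q_2)$. For large $K$, there is $\mathcal X\subset I^K$ with $|\mathcal X|\le Q^Ke^{O(K^{2/3})}$ such that each $y\in I^K$ with $|y|=1$ has an $x\in\mathcal X$ satisfying*
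$$|y-x|\le\sigma|x|-K^{-1/2}.$$

*Proof.* Let $\nu$ be half of Lebesgue measure on $I$, with an extra atom of mass $\frac12$ at 0 when $I=[0,\infty)$. Then $\pi(dx)=Q^{-K}e^{-\sigma|x|}\nu^{\otimes K}(dx)$ is a probability measure.

Fix $y$ and $\beta\ge0$. Let $\xi$ have independent coordinates with density $\frac12e^{-|s|}$, and let $X$ be the coordinatewise projection of $\beta y+\xi$ onto $I^K$. The law of $X$ is $e^{-|x-\beta y|}\nu^{\otimes K}(dx)$. Set $T=|X-\beta y|-\sigma|X|$.

The variable $T$ is a sum of 2-Lipschitz functions of the $\xi_k$, so its variance is at most $8K$. Its mean is nonnegative at $\beta=0$, is 2-Lipschitz in $\beta$, and is at most $2K-\sigma\beta$. Hence some integer $1\le\beta\le4K/\sigma$ has $-K^{2/3}-2\le\mathbb ET\le-K^{2/3}$. For this $\beta$, the event $-2K^{2/3}\le T\le-K^{2/3}/2$ has probability at least $1/2$.

The density of $\pi$ relative to the law of $X$ is $Q^{-K}e^T$. Thus
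$$\pi\big\{x:|x-\beta y|-\sigma|x|\le-K^{2/3}/2\big\}\ge\tfrac12Q^{-K}e^{-2K^{2/3}}.$$
Draw $\lceil Q^Ke^{3K^{2/3}}\rceil$ independent points from $\pi$. They all miss this set with probability at most $\exp(-e^{K^{2/3}}/2)$.

The admissible $y$ have a $1/K$-net of size at most $(2K+1)^K$. By a union bound, some draw serves every point of the net. Let $\mathcal X$ consist of its points divided by all integers $1\le\beta\le4K/\sigma$. For arbitrary $y$ the resulting margin is at least $\sigma K^{-1/3}/8-1/K\ge K^{-1/2}$. □

## Proofs

### Proof of Lemma 6

Since $L_\rho\gamma^k\le\omega_{k,D}\le\omega_k$, we have $\lambda_k\asymp\gamma^ka_k$. At the discrete split that raised the horizon to $D$, all contributions were at most $\gamma^{D-1}/(1-\gamma)$. Lengths only decrease afterwards, and $a_{D-1}\le1$. So $\gamma^ka_k=O(\gamma^D)$ for all $k<D$.

If step $k$ was never split, then $\gamma^ka_k>\gamma^D$. Otherwise its last split, at a horizon $D'\le D$, required
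$$M\omega_ka_k>\gamma^{D'}/(1-\gamma).\tag{5}$$
This proves the matching lower bound. The formula for $H$ follows from $H=D+\sum_{k<D}\log_M(1/a_k)$.

Now consider steps $j,k<D-D^{1/3}$. For large $D$, step $k$ has been split, and (5) shows that its last split had $D'\ge D-O(1)$. Step $k$ had the largest contribution at that time, so $M\omega_ka_k\ge(1-o(1))\omega_ja_j$.

Let $t_H$ be the maximum of $\omega_ka_k$ over these steps. The numbers $\log_M(t_H/(\omega_ka_k))$ lie in $[0,1+o(1)]$. Modulo 1, they equal $k/\bar\tau$ plus a common shift. For irrational $\bar\tau$ they are equidistributed by Weyl's theorem, uniformly in the shift. Finally, $\lambda_k=(1-o(1))\omega_ka_k$ on these steps, and the other steps are a vanishing fraction. □

### Proof of Theorem 7

Put $G=\lceil D^{1/3}\rceil$ and $A=D-2G$. We apply Lemma 14 with $b_k=\lambda_k/t_H$, $k<A$, taking $t_H=\gamma^D$ in the rational case. By Lemma 6, $\Phi\ge(\eta-o(1))D$, with equality when $\bar\tau$ is irrational.

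a) We prove a stronger statement. For any fixed $C_0>0$, at least $e^{(\eta-o(1))D}$ sets at depth $H$ satisfy
$$B(i)\ge v^*+C_0\gamma^D.\tag{6}$$

At step $k$, number the intervals $0,1,\dots$, starting from one containing $c_k^*$ and moving toward the farther endpoint of $[0,1]$. The center of interval $j_k$ is within $(j_k+\frac12)a_k$ of $c_k^*$. Use the optimal modes, and take $j_k=0$ for $k\ge A$. By Lemma 4 and $v^*\le v_D(\mathbf u^*)+\gamma^D/(1-\gamma)$, the resulting set has
$$B(i)-v^*\ge\sum_{k<D}\lambda_k\big(1-\sigma(j_k+\tfrac12)\big)\ge-\sigma t_HT(j).$$
So (6) holds whenever $T(j)$ is below a suitable negative constant.

Any such $j$ has $j_k=O(D)$. For $k<A$ and large $D$, more than $D^2$ intervals are available, since $a_k=O(\gamma^{2G})$. All these $j$ therefore give distinct valid sets, and Lemma 14 counts them.

b) Let $i\in\mathcal T_H^*$. Its center sequence has $\Delta_D\le v^*-v(i)\le\delta_H$, and $c_k=(j_k+\frac12)a_k$ for integers $j_k\ge0$. Lemma 15 applies with $\zeta=O(D\gamma^G)=o(1)$. So the first $A$ modes are 0, and
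$$\sigma\sum_{k<A}\lambda_k(j_k+\tfrac12)\le(1+o(1))\delta_H=(1+o(1))\sum_{k<A}\lambda_k.$$
Hence $T(j)\le o(D)$, which leaves at most $e^{(\eta+o(1))D}$ choices on the first $A$ steps. The other steps allow $\prod_{A\le k<D}(p+1)/a_k=e^{O(G^2)}=e^{o(D)}$ choices. □

### Proof of Theorem 8

a) The bound $B$ need not decrease along a path, so we first control the ancestors of a set $i$ satisfying (6). Let $i'$ be a non-root ancestor, with horizon $D'=D-g\ge1$ and continuous diameter term $\Lambda'$.

A continuous split of step $k$ lowers $\delta$ by $\lambda_k(M-1)/M$ and raises the sample value by at most half as much. A discrete split at horizon $E$ raises $B$ by at most
$$L_\rho\sum_{k\le E}a_k\gamma^k(\gamma L_f)^{E-k}=O(\gamma^E).$$
Summing along the path gives
$$B(i')\ge B(i)-O(\gamma^{D'}).\tag{7}$$
Also, applying (1) to any continuation of the center sequence of $i$ gives
$$B(i')\ge v(i)+\Lambda'/2\ge v^*-\delta_H+\Lambda'/2.\tag{8}$$

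We have $D'\gamma^{D'}\ge D\gamma^D\,\gamma^{-g}/(1+g)$. By Lemma 6, there is thus a constant $g_0$ such that (8) implies $B(i')>v^*+\gamma^D$ for $g\ge g_0$. Choose $C_0>1$ large enough that (7) implies the same for $g<g_0$. Then $i$ and all its non-root ancestors have $B>v^*+\gamma^D$.

Let $D_n$ be the largest horizon created with budget $n$. If $D_n$ is below a fixed constant, the bound (9) below is trivial. Otherwise put $D=D_n-\lceil\sqrt{D_n}\rceil$. At some time OPHIS expanded a set of horizon at least $D_n-1$, whose bound was at most $v^*+O(D_n\gamma^{D_n})\le v^*+\gamma^D$. No leaf had a larger bound at that time. So every set satisfying (6) at a depth with horizon $D$ had already been expanded. This gives $n\ge e^{(\eta-o(1))D}$, and hence
$$D_n\le(1+o(1))\log n/\eta.\tag{9}$$

If $B^*$ is the bound of the root, then $g_n\ge\gamma^{D_n}/(1-\gamma)$. Otherwise, $B^*$ is at least the bound of a non-root set containing $\mathbf u^*$. By (1) and Lemma 6, $g_n\ge B^*-v^*$ is then at least a constant times $\gamma^{D_n}$. If rewards are at least $\underline r$, extending the returned sequence shows that $v^*-v(i^*)\ge\underline r\gamma^{D_n}$. Both claims now follow from (9).

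b) OPHIS expands only sets with $B\ge v^*$. There are $O(D^2)$ depths with horizon at most $D$, and each expansion there costs $O(D)$ calls. By Theorem 7(b), OPHIS expands a set of horizon greater than $D$ within $e^{(\eta+o(1))D}$ calls. At that point $g_n\le\delta_{\min}=O(D\gamma^D)$. The reverse inequalities follow from a), with $\underline r=\frac14$. □

### Proof of Proposition 9

On $P_\sigma(0)$, mode 0 is strictly best at each step, and with these modes the return is strictly decreasing in every $c_k$. So the set containing $\mathbf u^*$ has the unique largest sample value at its depth. The first sweep follows these sets to depth $H_{\max}$, using $O(H_{\max}^{3/2})=o(n)$ calls. The error is at most $\delta_{H_{\max}}$, and Lemma 6 gives $D=\sqrt{2\bar\tau H_{\max}}+O(1)$. □

### Proof of Theorem 10

Put $G=\lceil K^{1/3}\rceil$. Both $\gamma^G$ and $\xi:=(\gamma L_f)^G$ decay faster than any power of $K$.

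a) Consider the measures
$$\mu_1=\tfrac{1+\sigma}2\delta_0+\tfrac{1-\sigma^2}2e^{-\sigma y}\mathbf 1_{\{y>0\}}\,dy,\qquad \mu_2=\sigma\delta_0+\tfrac{1-\sigma^2}2e^{-\sigma|y|}\,dy.$$
Their masses are $Q_1$ and $Q_2$. Direct integration shows that $\int e^{-|y-x|}d\mu_1(y)$ equals $e^{-\sigma x}$ for $x\ge0$ and $e^x$ for $x<0$. For $\mu_2$, the integral equals $e^{-\sigma|x|}$. Thus, if $Y$ has law $\mu/Q$ in either case,
$$\mathbb E\,e^{-|Y-x|+\sigma|x|}\le1/Q\qquad\text{for all }x\in\mathbb R.\tag{10}$$

Use $\mu_1$ in general, and $\mu_2$ for an interior optimum. Let $A=K-2G$, and draw independent $Y_0,\dots,Y_{A-1}$. Let $s_k=\pm1$ point from $c_k^*$ toward the farther endpoint of $[0,1]$. Form $\mathbf u$ from $\mathbf u^*$ by setting
$$c_k=c_k^*+s_k\varepsilon Y_k/\omega_k,\qquad k<A.$$
The event $\mathcal E=\{\sum_k|Y_k|\le K^2\}$ has probability at least $1/2$ for large $K$. On it, the perturbations are $O(K^2\gamma^{2G})$, so $\mathbf u$ is feasible.

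Fix a sample $\mathbf z$ of length $D$. Suppose that $\mathcal E$ holds and $\bar v_{\mathbf z}(\mathbf u)\le v^*+\varepsilon$. The sample then has the optimal modes. Lemma 4 and $v^*\le v_D(\mathbf u^*)+\bar r\gamma^D/(1-\gamma)$ yield
$$\|\mathbf z-\mathbf u\|_D-\sigma\|\mathbf z-\mathbf u^*\|_D+\frac{(1-\bar r)\gamma^D}{1-\gamma}\le\varepsilon.\tag{11}$$
The first two terms sum to at least $-\|\mathbf u-\mathbf u^*\|_D\ge-K^2\varepsilon$. Hence $\gamma^D=O(K^2\varepsilon)$, and $D\ge K-G$ for large $K$.

For $k<A$, put $x_k=s_k\omega_k(c_k^{\mathbf z}-c_k^*)/\varepsilon$ and $T_k=|Y_k-x_k|-\sigma|x_k|\ge-|Y_k|$. Steps $k\ge A$ contribute nonnegatively to (11). So $\sum_{k<A}\theta_kT_k\le1$, where $\theta_k=\omega_{k,D}/\omega_k\in[1-\xi,1]$.

Since $\theta_kT_k\ge(1-\xi)T_k-\xi|Y_k|$, we obtain $\sum_kT_k\le(1+\xi K^2)/(1-\xi)\le2$. By (10) and Markov's inequality, this has probability at most $e^2Q^{-A}$. A certificate must handle every outcome in $\mathcal E$. Therefore $N(\varepsilon)\ge Q^A/(2e^2)=Q^{K-o(K)}$.

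b) We construct a sample for each $\mathbf u$, and then count the distinct samples. Put $t=\max\{\varepsilon,v^*-v(\mathbf u)\}$, and let $h\le K$ be the least nonnegative integer with $\gamma^h\le t$. Then $t\asymp\gamma^h$. Set
$$A=\max\{0,h-2G\},\qquad D=h+G,\qquad y_k=\omega_k(c_k-c^\circ)\quad(k<A).$$
If $A>0$, Lemma 15 applies with $\zeta=O(\gamma^G)$. It shows that the first $A$ modes are 0 and that $|y|=O(t)$.

If $|y|\le t/K$, take $x=0$. Otherwise, round $|y|$ down to an integer power $s$ of $1+1/K$. Apply Lemma 16 to $y/|y|$ padded with zeros, using $I=[0,\infty)$ for $c^\circ=0$ and $I=\mathbb R$ for $c^\circ=\frac12$. Multiply the resulting point by $s$ and keep its first $A$ coordinates. Dropping coordinates can only decrease $|y-x|-\sigma|x|$. In both cases,
$$|y-x|\le\sigma|x|-\frac{|y|}{2\sqrt K}+\frac{2t}K,\qquad |x|=O(t),\tag{12}$$
where the second bound follows from the first because $\sigma<1$.

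Let $\mathbf z$ have the first $D$ modes of $\mathbf u$. For $k<A$, give it the continuous action $c^\circ+x_k/\omega_k$. This is feasible because $|x_k|/\omega_k=O(\gamma^{2G})$, and $x_k\ge0$ when $c^\circ=0$. For $A\le k<D$, round $c_k$ to a grid of mesh $\gamma^{4G}$. The rounding contributes $O(t\gamma^{2G})$ to $\|\mathbf u-\mathbf z\|_D$.

Lemma 4 gives $\Delta_D(\mathbf z)=O(t)$. Applying Lemma 15 to $\mathbf z$ when $A>0$, and Lemma 4 to the rounding, we get
$$\Delta_D(\mathbf z)\ge\sigma|x|+\Delta_D(\mathbf u^A)-O(t/K).$$
Together with (12), (4) and $\gamma^D=O(t/K)$, this yields
$$\begin{aligned}\bar v_{\mathbf z}(\mathbf u)-v^*&\le-\Delta_D(\mathbf z)+|y-x|+O(t/K)\\&\le-\frac{|y|}{2\sqrt K}-\Delta_D(\mathbf u^A)+O(t/K)\\&\le-\frac{v^*-v(\mathbf u)}{2\sqrt K}+O(t/K).\end{aligned}$$
For large $K$, the last expression is negative if $t>\varepsilon$, and at most $\varepsilon/2$ if $t=\varepsilon$. Adding the optimal prefix of length $K$, whose return is at least $v^*-\varepsilon/4$, gives an $\varepsilon$-certificate.

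There are $O(K)$ values of $h$, $O(K^2)$ values of $s$, and $|\mathcal X|$ points. The last $D-A\le3G$ steps have $e^{O(G^2)}$ choices. Hence $N(\varepsilon)\le Q^Ke^{O(K^{2/3})}$, matching a). □

### Proof of Lemma 11

Consider an iteration that selects $\mathbf u$ and does not stop, and put $t=\max\{\varepsilon,v^*-v_K(\mathbf u)\}$. Since $\bar B(\mathbf u)\ge v^*$,
$$t\le\bar B(\mathbf u)-v_K(\mathbf u)\le2\sum_{k<K}\gamma^ke_k(\mathbf u,\mathcal S)+\frac\varepsilon4.$$
With (3), this gives
$$\sum_{k<K}\gamma^k\big[e_k(\mathbf u,\mathcal S)-3e_k(\mathbf u,\mathcal N_k)\big]\ge\frac{3\varepsilon}{16}.$$
So some $k$ and $\mathbf z\in\mathcal N_k$ satisfy $e_k(\mathbf u,\mathcal S)\ge3e_k(\mathbf u,\mathbf z)+\varepsilon'$, where $\varepsilon'=3(1-\gamma)\varepsilon/16$. By the triangle inequality,
$$e_k(\mathbf z,\mathcal S)\ge2e_k(\mathbf u,\mathbf z)+\varepsilon'.$$
Adding $\mathbf u$ to $\mathcal S$ thus at least halves $e_k(\mathbf z,\mathcal S)$, which was in $[\varepsilon',1]$. Each pair $(k,\mathbf z)$ can be used at most $1+\log_2(1/\varepsilon')=O(K)$ times. □

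### Proof of Theorem 13

We construct sets satisfying (3) with $|\mathcal N_k|=O(K)$. Lemma 11 then gives $O(K^3)$ iterations of $K$ calls each.

Fix $\mathbf u\in U^K$ and let $t=\max\{\varepsilon,v^*-v_K(\mathbf u)\}$. Let $D$ be its first nonoptimal mode index, with $D=\infty$ if there is none. For $j<K$, set
$$y_j=\begin{cases}\gamma^j|c_j-c_j^*|,&j<D,\\ \gamma^D,&j=D,\\ 0,&j>D.\end{cases}$$
Assumption 12, applied to $\mathbf u$ continued by the actions of $\mathbf u^*$, gives $\sum_jy_j\le t/\kappa$.

Choose $\theta$ with $\max\{\gamma,\gamma L_f\}<\theta<1$, and put
$$Y_k=\frac\varepsilon K+\sum_{j\le k}\theta^{k-j}y_j.$$
Then $\sum_{k<K}Y_k\le C_1t$, with $C_1=1+1/(\kappa(1-\theta))$. Let $\zeta=1/(16C_1)$. It suffices to find $\mathbf z\in\mathcal N_k$ with $\gamma^ke_k(\mathbf u,\mathbf z)\le\zeta Y_k$.

Fix an integer $R$ such that $(\gamma/\theta)^R\le\zeta$ and $L_\rho(\gamma L_f/\theta)^R\le\zeta/2$. If $D\le k-R$, then $\gamma^k\le(\gamma/\theta)^{k-D}Y_k\le\zeta Y_k$, so $\mathbf z=\mathbf u^*$ works.

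Otherwise, let $\mathbf z$ equal $\mathbf u^*$ outside the window $k-R<j\le k$, and copy the modes of $\mathbf u$ inside it. The two sequences then share their modes through step $k$. The steps before the window contribute at most
$$L_\rho\sum_{j\le k-R}(\gamma L_f)^{k-j}y_j\le\zeta Y_k/2$$
to $\gamma^ke_k(\mathbf u,\mathbf z)$.

Inside the window, $\gamma^j|c_j-c_j^*|\le\theta^{-R}Y_k$. For $j\ge D$, this follows from $\gamma^j\le y_D$. Let $s$ be the power of two in $(Y_k/2,Y_k]$. Define the continuous actions of $\mathbf z$ in the window by rounding $\gamma^j(c_j-c_j^*)$ toward zero to a multiple of $\zeta s/(2RL_\rho)$. These actions are feasible, and they contribute at most another $\zeta Y_k/2$.

For each $s$ there are $O(1)$ possible sequences $\mathbf z$. Since $\varepsilon/K\le Y_k=O(1)$, there are $O(K)$ possible values of $s$. Taking $\mathcal N_k$ to consist of all these sequences and $\mathbf u^*$, truncated to $K$ steps, completes the proof. □
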